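# Moreau-Rockafellar results for composed convex functions via affine minorants

Claude

*Autonomous unpublished manuscript*

We give a short proof of the two Moreau-Rockafellar formulae of Boţ, Grad and Wanka for the conjugate of $f+g\circ h$, and of their two characterizations of stable strong duality. The hypotheses are the original ones: the spaces are separated locally convex, $f$ and $g$ are proper, convex and lower semicontinuous, $g$ is increasing with respect to a closed convex cone $C$, $h$ is $C$-convex and star $C$-lower semicontinuous, and $f+g\circ h$ is finite somewhere. All four statements follow by separation from one observation: a certain convex set of affine functions has supremum $f+g\circ h$. An example in the plane shows that $C$-epi-closedness of $h$ does not suffice in general, and confirms a conjecture of the same authors.

**Keywords:** affine minorants, conjugate functions, composed convex functions, Moreau-Rockafellar formula, stable strong duality

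**AMS Subject Classification:** 90C25; 49N15; 46N10

## 1. Introduction

This paper gives a direct proof of the main results of Boţ, Grad and Wanka [3]. They express the conjugate of $f+g\circ h$ in two ways as the lower semicontinuous hull of an infimum, with $f$ and $h$ coupled in one formula and separated in the other. They also show that the hull can be dropped, with the infimum attained, exactly when a certain set is closed. We keep their convexity, semicontinuity, monotonicity and feasibility hypotheses, which are listed in Section 3.

The proof in [3] introduces one perturbation function for each formula and computes its conjugate and biconjugate to show that it is lower semicontinuous. It then applies general results on infimal value functions, which go back to [4, 12], and translates the outcome into epigraphs. The shortest other argument we know is that of Burke, Hoheisel and Nguyen [5, Lemma 10 and Theorem 12(a)], which gives the closure formula for $f=0$ in Euclidean spaces. It also conjugates an auxiliary function on a product space and then biconjugates its infimal value function. Vielma [13] removes the cone from the finite dimensional theory, again by perturbation. Dinh, López and Volle [6] weaken convexity and semicontinuity to a condition on biconjugates.

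Our argument is the following. Take affine functions $a\le f$, $\ell\le g$ and $b\le \ell\circ h$. The sums $a+b$ form a convex set, because these constraints are linear in $(a,b,\ell)$. Maximizing over $a$, $b$ and $\ell$ in turn shows that the supremum of this set is $f+g\circ h$. By separation, the set is dense among all affine minorants of $f+g\circ h$. This is the separated formula, and the coupled one follows from an inclusion of sets. No perturbation function occurs and no conjugate or biconjugate is computed. Nor do we have to check convexity or semicontinuity of $f+g\circ h$, or properness of the hull of an infimal value function.

The ingredients are classical, and our contribution is this way of combining them. Describing a function by its set of minorants is the Minkowski duality of Kutateladze and Rubinov [10]. It is applied to sums in [9], and minorants of scalarized inner maps appear in a weak duality estimate in [1, Example 3.1]. Our density step is the affine case of the known formula for the conjugate of a supremum (see [3, Section 5] and [11, Lemma 3.1]), and we prove what we need of it. The idea of deriving calculus rules from a supremum rule is found in [8].

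After two special cases in Section 4, we close with an example that answers the question left open in [3, Section 6].

## 2. Preliminaries

All spaces are real, separated and locally convex, and duals carry the weak\* topology. *Affine* always means continuous and affine. The proof of the main theorem uses two facts from functional analysis [14, Theorems 3.4 and 3.10].

- *Separation.* If a point lies outside a nonempty closed convex set, some affine function is positive at the point and nonpositive on the set.
- The continuous linear functionals on $X^*$ are the evaluations $x^*\mapsto\langle x^*,x\rangle$ with $x\in X$.

For $\varphi:V\to\overline{\mathbb R}$, the symbols $\operatorname{dom}(\varphi)$, $\operatorname{epi}(\varphi)$ and $\partial\varphi$ have their usual meaning. The function is *proper* if it is finite somewhere and never equals $-\infty$. Its conjugate is $\varphi^*(v^*)=\sup_{v}\{\langle v^*,v\rangle-\varphi(v)\}$, and $\operatorname{cl}(\varphi)$ is the function with epigraph $\operatorname{cl}(\operatorname{epi}(\varphi))$. We write $\delta_U$ for the indicator function of a set $U$.

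We identify $(v^*,r)\in V^*\times\mathbb R$ with the affine function $v\mapsto\langle v^*,v\rangle-r$, whose *slope* is $v^*$. This identification is linear, and it turns the definition of the conjugate into

$$\operatorname{epi}(\varphi^*)=\{a \text{ affine}: a\le\varphi\}. \tag{1}$$

Let $C\subseteq Y$ be a nonempty closed convex cone, with dual cone $C^*=\{y^*\in Y^*:\langle y^*,c\rangle\ge0\ \forall c\in C\}$. Write $y\le_C y'$ if $y'-y\in C$, and let $Y^\bullet=Y\cup\{\infty_Y\}$, where $\infty_Y$ is a new greatest element. Every scalar function on $Y$, including every affine one, is given the value $+\infty$ at $\infty_Y$. A function $g$ is *$C$-increasing* if $y\le_C y'$ implies $g(y)\le g(y')$.

For $h:X\to Y^\bullet$ put $\operatorname{dom}(h)=h^{-1}(Y)$ and $(y^*h)=y^*\circ h$. The map $h$ is called

- *proper* if $\operatorname{dom}(h)\neq\emptyset$;
- *$C$-convex* if $h(tx+(1-t)x')\le_C th(x)+(1-t)h(x')$ for $x,x'\in\operatorname{dom}(h)$ and $t\in[0,1]$, or equivalently if $\operatorname{epi}_C(h)=\{(x,y)\in X\times Y:h(x)\le_C y\}$ is convex;
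- *$C$-epi-closed* if $\operatorname{epi}_C(h)$ is closed;
- *star $C$-lower semicontinuous* if $(y^*h)$ is lower semicontinuous for every $y^*\in C^*$.

Our only lemma is the geometric form of the Fenchel-Moreau theorem. We include its proof, which is the standard tilting of a hyperplane (cf. [7, Proposition I.3.1]).

**Lemma 2.1:**

(a) *Let $S\subseteq V\times\mathbb R$ be nonempty and convex, with $S+(\{0\}\times\mathbb R_+)\subseteq S$. If the epigraph of some affine function contains $S$, then $\operatorname{cl}(S)$ is the intersection of all such epigraphs.*

(b) *A proper convex lower semicontinuous function $\varphi$ on $V$ has affine minorants and is their pointwise supremum.*

**Proof:** Let $S$ be as in the first sentence of (a), and let $(w,s)\notin\operatorname{cl}(S)$. Separation gives an affine $p$ and $t\in\mathbb R$ with

$$p(v)\le tr\quad\forall (v,r)\in S,\qquad p(w)>ts.$$

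Letting $r\to+\infty$ shows that $t\ge0$.

(a) If $a$ is affine and $S\subseteq\operatorname{epi}(a)$, then the epigraph of $a_n=(a+np)/(1+nt)$ contains $S$ for every $n\ge0$. For large $n$ it misses $(w,s)$, since

$$(1+nt)(a_n(w)-s)=a(w)-s+n(p(w)-ts)>0.$$

As epigraphs of affine functions are closed, (a) follows.

(b) Take $S=\operatorname{epi}(\varphi)$, $w\in\operatorname{dom}(\varphi)$ and $s=\varphi(w)-1$. Then $ts<p(w)\le t(s+1)$, so $t>0$ and $p/t\le\varphi$. Now apply (a). □

## 3. The Moreau-Rockafellar formulae for composed functions

We adopt the hypotheses of [3, Section 3]:

- $f:X\to\overline{\mathbb R}$ and $g:Y\to\overline{\mathbb R}$ are proper, convex and lower semicontinuous, and $g$ is $C$-increasing;
- $h:X\to Y^\bullet$ is proper, $C$-convex and star $C$-lower semicontinuous;
- $(h(\operatorname{dom}(f))+C)\cap\operatorname{dom}(g)\ne\emptyset$.

Put $F=f+g\circ h$. Since $g$ is $C$-increasing, the last condition says that $F$ is proper. In particular, none of the conjugates below takes the value $-\infty$. The two functions and the two sets studied in [3] are

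$$\begin{aligned}
d_1(x^*)&=\inf_{y^*\in C^*}\{g^*(y^*)+(f+(y^*h))^*(x^*)\},\\
d_2(x^*)&=\inf_{y^*\in C^*,\ z^*\in X^*}\{g^*(y^*)+f^*(z^*)+(y^*h)^*(x^*-z^*)\},\\
E_1&=\bigcup_{y^*\in\operatorname{dom}(g^*)}\big((0,g^*(y^*))+\operatorname{epi}((f+(y^*h))^*)\big),\\
E_2&=\operatorname{epi}(f^*)+\bigcup_{y^*\in\operatorname{dom}(g^*)}\big((0,g^*(y^*))+\operatorname{epi}((y^*h)^*)\big).
\end{aligned}$$

The regularity condition $(RC_i)$ of [3] asks that $E_i$ be closed. In the next statement, (a) is the epigraph formula of Corollaries 3.2 and 3.6 of [3], (b) is Theorems 3.1 and 3.5 there, and (c) is Theorems 3.3 and 3.7.

**Theorem 3.1:** *Under the hypotheses above, the following hold for $i=1,2$.*

(a) $\operatorname{epi}(F^*)=\operatorname{cl}(E_i)$.

(b) $F^*=\operatorname{cl}(d_i)$.

(c) *$E_i$ is closed if and only if, for every $x^*\in X^*$, one has $F^*(x^*)=d_i(x^*)$ and the infimum defining $d_i(x^*)$ is attained.*

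**Proof:** The letters $a,b,e$ denote affine functions on $X$, and $\ell$ denotes an affine function on $Y$.

If $\ell\le g$, then $\ell(y-nc)\le g(y-nc)\le g(y)$ for $y\in\operatorname{dom}(g)$, $c\in C$ and all $n\ge 0$. So the slope of $\ell$ lies in $C^*$. Hence $\operatorname{dom}(g^*)\subseteq C^*$, and $\ell\circ h$ is proper, convex and lower semicontinuous.

*Step 1: the two sets.* The slopes of the affine minorants of $g$ are the $y^*\in\operatorname{dom}(g^*)$, and the largest minorant with slope $y^*$ is $y^*-g^*(y^*)$. Therefore (1) gives

$$\begin{aligned}
E_1&=\{e:\ e\le f+\ell\circ h\ \text{ for some }\ell\le g\},\\
E_2&=\{a+b:\ a\le f,\ b\le\ell\circ h\ \text{ for some }\ell\le g\}.
\end{aligned} \tag{2}$$

Thus $E_2\subseteq E_1\subseteq\operatorname{epi}(F^*)$. Read pointwise on the respective domains, the conditions $a\le f$, $\ell\le g$ and $b\le\ell\circ h$ are linear inequalities in $(a,b,\ell)$, so $E_2$ is convex. Subtracting a nonnegative constant from $a$ preserves them, so $E_2+(\{0\}\times\mathbb R_+)\subseteq E_2$.

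*Step 2: the supremum.* Apply Lemma 2.1(b) to $f$, to $\ell\circ h$ and to $g$. It shows that $E_2\neq\emptyset$ and that, for every $x\in X$,

$$\sup_{e\in E_2}e(x)=\sup_{a\le f}a(x)+\sup_{\ell\le g}\ \sup_{b\le\ell\circ h}b(x)=f(x)+\sup_{\ell\le g}\ell(h(x))=F(x). \tag{3}$$

For $x\notin\operatorname{dom}(h)$, all four expressions equal $+\infty$.

*Step 3: the closure.* An affine function on $X^*$ has the form $\langle\cdot,x\rangle-s$, and its epigraph is $\{e:e(x)\le s\}$. By (3), this epigraph contains $E_2$ exactly when $(x,s)\in\operatorname{epi}(F)$. Since $\operatorname{epi}(F)\ne\emptyset$, Lemma 2.1(a) gives

$$\operatorname{cl}(E_2)=\{e:\ e(x)\le s\ \ \forall(x,s)\in\operatorname{epi}(F)\}=\{e:e\le F\}=\operatorname{epi}(F^*).$$

As $E_1$ lies between $E_2$ and this closed set, (a) holds for both indices.

*Step 4: the formulae.* By the definitions, $(x^*,r)\in E_i$ if and only if some term of the infimum defining $d_i(x^*)$ is at most $r$. Hence $E_i\subseteq\operatorname{epi}(d_i)\subseteq\operatorname{cl}(E_i)$, and (a) yields (b). Finally, by (a), $E_i$ is closed if and only if $E_i=\operatorname{epi}(F^*)$. This means that, for all $x^*$ and all real $r$, some term is at most $r$ exactly when $F^*(x^*)\le r$. Equivalently, $F^*(x^*)$ is the least of the terms, which is (c). □

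The subdifferential formulae [3, Corollaries 3.4 and 3.8] describe the case of equality in (2).

**Corollary 3.2:** *Under the same hypotheses, let $x\in\operatorname{dom}(F)$. If $E_1$ is closed, then*

$$\partial F(x)=\bigcup_{y^*\in\partial g(h(x))}\partial(f+(y^*h))(x).$$

*If $E_2$ is closed, then*

$$\partial F(x)=\partial f(x)+\bigcup_{y^*\in\partial g(h(x))}\partial(y^*h)(x).$$

**Proof:** A subgradient at a point is the slope of an affine minorant that is exact there. Let $e\le F$ with $e(x)=F(x)$.

If $E_1$ is closed, then $e\le f+\ell\circ h\le F$ for some $\ell\le g$, with equality throughout at $x$. So the slope $y^*$ of $\ell$ lies in $\partial g(h(x))$, and the slope of $e$ lies in $\partial(f+(y^*h))(x)$.

If $E_2$ is closed, then $e=a+b$ with $a\le f$ and $b\le\ell\circ h\le g\circ h$ for some $\ell\le g$, again with equality at $x$. So the slope $y^*$ of $\ell$ lies in $\partial g(h(x))$, and the slopes of $a$ and $b$ lie in $\partial f(x)$ and $\partial(y^*h)(x)$.

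The opposite inclusions follow by adding the subgradient inequalities. □

*Remark 1:* The $C$-convexity and star $C$-lower semicontinuity of $h$ are needed only in Step 2. If the other hypotheses are kept, Theorem 3.1 and Corollary 3.2 therefore hold for every map $h$ for which $\sup_{e\in E_2}e=F$.

## 4. Special cases

### 4.1. *A linear inner map*

Let $f$ and $g$ be proper, convex and lower semicontinuous, and let $A:X\to Y$ be linear and continuous with $A(\operatorname{dom}(f))\cap\operatorname{dom}(g)\neq\emptyset$. Take $h=A$ and $C=\{0\}$. Each $\ell\circ A$ is affine, so (2) gives

$$E_1=E_2=\{a+\ell\circ A:\ a\le f,\ \ell\le g\}=\operatorname{epi}(f^*)+(A^*\times\operatorname{id}_{\mathbb R})(\operatorname{epi}(g^*)).$$

Theorem 3.1(b) becomes

$$(f+g\circ A)^*=\operatorname{cl}\Big(\inf_{y^*\in Y^*}\{g^*(y^*)+f^*(\cdot-A^*y^*)\}\Big).$$

For $A=\operatorname{id}_X$ this is the classical Moreau-Rockafellar formula. If moreover $g=\delta_{\{x\}}$ with $x\in\operatorname{dom}(f)$, it reduces to $f(x)=\sup_{a\le f}a(x)$. So the theorem itself contains Lemma 2.1(b) at points of the domain.

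### 4.2. *Cone constraints*

Let $f$ be proper, convex and lower semicontinuous, and let $g=\delta_{-C}$. Let $h$ be $C$-convex and merely $C$-epi-closed, with $h(\operatorname{dom}(f))\cap(-C)\ne\emptyset$. The conclusions of Theorem 3.1 are known to persist in this case [3, Section 4.2], and Remark 1 recovers them.

Here $E_2=\operatorname{epi}(f^*)+B$, where

$$B=\{b:\ b\le(y^*h)\text{ for some }y^*\in C^*\}$$

is a cone containing $0$. It suffices to show that $\sup_{b\in B}b(x)=\delta_{-C}(h(x))$ for all $x$.

If $h(x)\in-C$, then every $b\in B$ satisfies $b(x)\le0$, so the supremum is $0$. Otherwise $(x,0)\notin\operatorname{epi}_C(h)$. Separation then gives an affine $b$ and $y^*\in Y^*$ with $b(x)>0$ and $b(u)\le\langle y^*,y\rangle$ for all $(u,y)\in\operatorname{epi}_C(h)$. Replacing $y$ by $y+nc$ with $c\in C$ shows that $y^*\in C^*$, and taking $y=h(u)$ shows that $b\in B$. Since $nb(x)\to+\infty$, the supremum is $+\infty$.

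## 5. Discussion and an answer to the open problem

For $C$-epi-closed $h$ and general $g$, the paper [2] uses a different regularity condition. Put

$$\mathcal M=\{0\}\times\operatorname{epi}(g^*)+\bigcup_{\lambda\in C^*}\{(x^*,-\lambda,r):(x^*,r)\in\operatorname{epi}((f+(\lambda h))^*)\}$$

and $Z=X^*\times\{0\}\times\mathbb R$. The condition is

$$(RC_1')\qquad \mathcal M\cap Z=\operatorname{cl}(\mathcal M)\cap Z.$$

By the definitions, $(x^*,0,r)\in\mathcal M$ if and only if $(x^*,r)\in E_1$, so $(RC_1')$ implies $(RC_1)$. Boţ, Grad and Wanka [3, Section 6] conjectured that the converse can fail when $h$ is $C$-epi-closed but not star $C$-lower semicontinuous, the other hypotheses being kept. Remark 1 suggests looking for data that violate (3).

**Example 5.1** Let $X=Y=\mathbb R^2$, $C=\mathbb R^2_+$, $f=0$ and $g=\delta_{\{y:\,y_2\le0\}}$. Define

$$h(x)=\begin{cases}(x_1^2/x_2,\ x_2),&\text{if }x_2>0,\\ (0,0),&\text{if }x=(0,0),\\ \infty_Y,&\text{otherwise.}\end{cases}$$

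The functions $f$ and $g$ satisfy the hypotheses of Section 3, and $F=\delta_{\{0\}}$ is proper. The set

$$\operatorname{epi}_C(h)=\left\{(x,y):\ \begin{pmatrix}y_1&x_1\\x_1&x_2\end{pmatrix}\text{ is positive semidefinite},\ x_2\le y_2\right\}$$

is closed and convex, so $h$ is $C$-epi-closed and $C$-convex. It is not star $C$-lower semicontinuous, since $((0,1)h)$ equals $1/n$ at $(1,1/n)$ and $+\infty$ at $(1,0)$.

We have $g^*=\delta_{\{0\}\times\mathbb R_+}$ and $((0,t)h)^*=\delta_{\{0\}\times(-\infty,t]}$ for $t\ge0$. Therefore

$$E_1=E_2=(\{0\}\times\mathbb R)\times\mathbb R_+,\qquad d_1=d_2=\delta_{\{0\}\times\mathbb R},\qquad F^*\equiv0.$$

Thus $(RC_1)$ and $(RC_2)$ hold, while all three conclusions of Theorem 3.1 fail for both indices.

To see that $(RC_1')$ fails, let $\lambda_n=(1/n,n)$. For $x_2>0$,

$$(\lambda_nh)(x)=\frac{x_1^2}{nx_2}+nx_2\ge2|x_1|\ge x_1,$$

and $(\lambda_nh)(x)\ge x_1$ holds trivially at all other points. Hence $((1,0),0)\in\operatorname{epi}((\lambda_nh)^*)$. Since also $((0,n),0)\in\operatorname{epi}(g^*)$, we get

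$$\big((1,0),(-1/n,0),0\big)\in\mathcal M\qquad\text{for all }n\ge1.$$

The limit $((1,0),(0,0),0)$ lies in $\operatorname{cl}(\mathcal M)\cap Z$. It does not lie in $\mathcal M$, because $((1,0),0)\notin E_1$.

So $(RC_1)$ holds and $(RC_1')$ fails, which proves the conjecture. The example also shows that star $C$-lower semicontinuity cannot in general be replaced by $C$-epi-closedness in Theorem 3.1.

## References

[1] E. Bednarczuk and T.H. Tran, *Duality for composite optimization problem within the framework of abstract convexity*, arXiv:2209.02177, 2022.

[2] R.I. Boţ, S.-M. Grad, and G. Wanka, *A new constraint qualification for the formula of the subdifferential of composed convex functions in infinite dimensional spaces*, Math. Nachr. 281 (2008), pp. 1088–1107.

[3] R.I. Boţ, S.-M. Grad, and G. Wanka, *Generalized Moreau-Rockafellar results for composed convex functions*, Optimization 58 (2009), pp. 917–933.

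[4] R.S. Burachik, V. Jeyakumar, and Z.-Y. Wu, *Necessary and sufficient conditions for stable conjugate duality*, Nonlinear Anal. 64 (2006), pp. 1998–2006.

[5] J.V. Burke, T. Hoheisel, and Q.V. Nguyen, *A study of convex convex-composite functions via infimal convolution with applications*, Math. Oper. Res. 46 (2021), pp. 1324–1348. Statement numbers refer to arXiv:1907.08318.

[6] N. Dinh, M.A. López, and M. Volle, *Functional inequalities in the absence of convexity and lower semicontinuity with applications to optimization*, SIAM J. Optim. 20 (2010), pp. 2540–2559.

[7] I. Ekeland and R. Temam, *Convex analysis and variational problems*, North-Holland, Amsterdam, 1976.

[8] A. Hantoute, M.A. López, and C. Zălinescu, *Subdifferential calculus rules in convex analysis: a unifying approach via pointwise supremum functions*, SIAM J. Optim. 19 (2008), pp. 863–882.

[9] V. Jeyakumar, A.M. Rubinov, and Z.-Y. Wu, *Generalized Fenchel's conjugation formulas and duality for abstract convex functions*, J. Optim. Theory Appl. 132 (2007), pp. 441–458.

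[10] S.S. Kutateladze and A.M. Rubinov, *Minkowski duality and its applications*, Russian Math. Surveys 27 (1972), no. 3, pp. 137–191.

[11] P. Pérez-Aros, *Formulae for the conjugate and the subdifferential of the supremum function*, arXiv:1712.09318, 2017.

[12] T. Precupanu, *Closedness conditions for the optimality of a family of nonconvex optimization problems*, Math. Operationsforsch. Statist. Ser. Optim. 15 (1984), pp. 339–346.

[13] J.P. Vielma, *Convex analysis for composite functions without K-convexity*, arXiv:2601.10843, 2026.

[14] W. Rudin, *Functional analysis*, 2nd ed., McGraw-Hill, New York, 1991.
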